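\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Violation}{\mathrm{Violation}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Constrained Online Convex Optimization\\ with Optimal Violation in Every Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization with adversarial losses and i.i.d.\ stochastic constraints, against a comparator that is feasible only in expectation. Without Slater's condition, Yu, Lee and Lee obtained $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ cumulative violation, and a result of Aggarwal lowers the violation to $O(\sqrt{T\log T})$. Both bounds concern signed sums over rounds. We show that every single action can be made nearly feasible. Our anytime algorithm has $O(\sqrt T)$ expected regret, and with high probability its action in round $t$ violates the mean constraint by $O(\sqrt{\log t/t})$, for all $t$ at once. The bounds do not depend on the dimension, need no constraint qualification, and grow logarithmically with the number of constraints. The per-round rate is optimal, including the logarithm. It is also compatible with $O(\log T)$ regret for strongly convex losses and with optimal dynamic regret. The algorithm replays the stored constraint samples in each round. Extra evaluations of the constraints are unavoidable: an algorithm with $O(\sqrt T)$ regret that uses only constraint values and subgradients at the played points can be forced to violate by $\Omega(T^{-1/4}/\sqrt{\log T})$ in a round after $T/2$.
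\end{abstract}

\section{Introduction}

In Constrained Online Convex Optimization (COCO), a learner repeatedly commits to an action before seeing its cost, and must also respect requirements such as a budget, a power limit or a cap on risk. These requirements are often known only through random samples.

Formally, in round $t$ the learner plays a point $x_t$ of a convex set $\X$, and is then shown a convex loss $f_t$ and a convex constraint function $g_t$. Under \emph{stochastic constraints}, the $g_t$ are i.i.d.\ with mean $\bar g$, the losses are arbitrary, and the comparator $x^\star$ satisfies $\bar g(x^\star)\le0$. The customary measures are
\[
\Regret(T)=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x^\star)\bigr),\qquad
\Violation(T)=\sum_{t=1}^T g_t(x_t).
\]

Yu, Neely and Wei~\cite{YNW} bounded both measures by $O(\sqrt T)$ under Slater's condition, and Wei, Yu and Neely~\cite{WYN} did so assuming bounded Lagrange multipliers. Yu, Lee and Lee~\cite{YLL} removed these assumptions by regularizing the dual update. Their main theorem gives $O(\sqrt T)$ expected regret and $O(\sqrt T\log T)$ expected violation. Aggarwal~\cite{Agg} then studied a noisy-feedback model that contains this setting. With the same regret, he bounded the largest signed violation over an interval of rounds by $O(\sqrt{T\log T})$ in expectation, and he proved a matching lower bound under Gaussian noise.

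The order of the cumulative violation is thus settled. However, a cumulative bound says little about the action taken in a given round, since it permits badly infeasible actions at arbitrarily late times. This matters when the constraint describes a risk that cannot be made up for later. After $t$ samples, the value of $\bar g$ at any fixed point is known to accuracy about $t^{-1/2}$. It is therefore natural to ask for $\bar g(x_t)=\widetilde O(t^{-1/2})$ in \emph{every} round.

Two obstacles stand in the way. First, primal-dual methods correct a violation only after committing it, and we prove that the methods of~\cite{YLL,Agg} miss this target by a polynomial factor. Second, one could restrict the actions to an empirical feasible set, but the usual justification is uniform convergence of the empirical constraint. For Lipschitz convex functions, this takes a number of samples linear in the dimension~\cite{SSSS,Fel}.

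\subsection{Our Contributions}

We reach the target under the assumptions of~\cite{YLL}, with no dependence on the dimension. Table~\ref{tab} compares the guarantees.
\begin{itemize}
\item For $m$ stochastic constraints, Algorithm~\ref{alg} has $O(\sqrt T)$ expected regret. With probability $1-\delta$, every action $x_t$ violates every mean constraint by at most $O(\sqrt{\log(mt/\delta)/t})$ (Theorem~\ref{thm:exp}). Summing over rounds gives $O(\sqrt{T\log T})$ violation of the mean constraints with no cancellation between rounds. The main idea is to keep one auxiliary learner per constraint sample, and to arrange that the $j$th learner never depends on the $j$th sample or any later one. Each sample can then be used in every round as though it were fresh.

\item The regret bound holds with high probability at the cost of one more factor $\sqrt{\log(mt/\delta)}$ in the violation (Theorem~\ref{thm:hp}).

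\item With the same per-round violation, we obtain $O(\log T)$ regret for strongly convex losses (Theorem~\ref{thm:sc}) and $O(\sqrt{T(1+P)})$ dynamic regret against feasible comparators of path length $P$ (Theorem~\ref{thm:dyn}). The latter addresses a question left open in~\cite{YLL}. If Slater's condition holds with an unknown margin, a variant is exactly feasible after a number of rounds independent of $T$ (Theorem~\ref{thm:slater}).

\item The rate $\sqrt{\log t/t}$ is optimal (Theorem~\ref{thm:lb1}). Moreover, algorithms that use each constraint only through its value and subgradient at the played point cannot beat $t^{-1/4}$, up to a logarithm (Theorem~\ref{thm:lb2}).
\end{itemize}
The stronger guarantee has a cost. Our algorithm stores the revealed constraint functions and performs $O(t)$ projected subgradient steps in round $t$, whereas the earlier algorithms perform one.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:alg} states the algorithm, and Section~\ref{sec:role} explains its design. Section~\ref{sec:results} lists the results. Sections~\ref{sec:exp}--\ref{sec:sc} prove Theorems~\ref{thm:exp}--\ref{thm:sc}, and the appendices contain the remaining proofs.

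\begin{table}[t]
\caption{Algorithms with $O(\sqrt T)$ expected regret under a stochastic constraint. \textbf{Cumulative}: expected $\Violation(T)$. \textbf{Round $t$}: worst-case $\E[\bar g(x_t)]_+$. \textbf{Steps}: projections in round $t$. $^\dagger$: for some $t\in(T/2,T]$, by Theorem~\ref{thm:lb2}.}
\label{tab}
\centering\medskip
\begin{tabular}{lcccc}
\toprule
Algorithm & Extra assumption & Cumulative & Round $t$ & Steps\\
\midrule
Yu, Neely, Wei~\cite{YNW} & Slater & $O(\sqrt T)$ & -- & $1$\\
Wei, Yu, Neely~\cite{WYN} & bounded multipliers & $O(\sqrt T)$ & -- & $1$\\
Yu, Lee, Lee~\cite{YLL} & none & $O(\sqrt T\log T)$ & $\widetilde\Omega(t^{-1/4})^\dagger$ & $1$\\
Aggarwal~\cite{Agg} & none & $O(\sqrt{T\log T})$ & $\widetilde\Omega(t^{-1/4})^\dagger$ & $1$\\
\midrule
\textbf{This paper} & none & $O(\sqrt{T\log T})$ & $O(\sqrt{\log t/t})$ & $O(t)$\\
\bottomrule
\end{tabular}
\end{table}

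\subsection{Related Work}

Long-term constraints were brought into online convex optimization by Mahdavi, Jin and Yang~\cite{MJY}, who also tightened the constraints to eliminate cumulative violation. For stochastic constraints under Slater's condition, see also~\cite{KL,ZZM}. For adversarial constraints, Sinha and Vaze~\cite{SV} used exponential multipliers against a comparator that satisfies every realized constraint. We do not treat adversarial constraints.

Feasibility in each round is the goal of safe online learning. Chaudhary and Kalathil~\cite{CK} study linear constraints with a known safe action, and Sridharan and Yoo~\cite{SY} study constraints from a given function class. These works use weaker feedback than ours, and their bounds depend on the dimension or on the complexity of the class.

Several of our ingredients are borrowed. The inner loop is a variant of the method of~\cite{YLL}, which builds on~\cite{SV}. Its dual regularizer and the form of its step size are due to~\cite{YLL}, and a dual rate of order $\sqrt{\log t/t}$ appears in~\cite{Agg}. Keeping a chain of online learners, and running a second optimizer along the chain in each round, is the architecture of online boosting~\cite{BKL,BCHM,HS}. Paying for the gap between two points with a distance penalty is close to a reduction of Cutkosky and Orabona~\cite{CO}. The linearly increasing averaging weights follow~\cite{LSB}. Our contribution is to combine these so that constraint samples can be reused without overfitting.

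\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $[a]_+=\max\{a,0\}$ and $[n]=\{1,\dots,n\}$. The set $\X\subseteq\mathbb R^d$ is compact and convex, and $\proj_\X$ is the projection onto it. The losses $f_t$ and the components of $g_t=(g_t^1,\dots,g_t^m)$ are convex and subdifferentiable on $\X$. The symbol $\nabla$ denotes a fixed measurable choice of subgradient. Our assumptions are those of~\cite{YLL}, where $m=1$.

\begin{assumption}\label{as:bounds}
The diameter of $\X$ is at most $D$. For all $t$, $i$ and $x\in\X$, we have $\|\nabla f_t(x)\|\le L$, $\|\nabla g^i_t(x)\|\le L$ and $|g_t^i(x)|\le G$. The constants $D,L,G>0$ are known.
\end{assumption}

\begin{assumption}\label{as:iid}
The functions $g_1,g_2,\dots$ are i.i.d., and the loss sequence is independent of them. With $\bar g^i(x)=\E g_1^i(x)$, the set $\X^\circ=\{x\in\X:\bar g^i(x)\le0\text{ for all }i\in[m]\}$ is nonempty.
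\end{assumption}

After $x_t$ is played, the functions $f_t$ and $g_t$ are revealed, and the learner may evaluate them anywhere in $\X$. We condition on the loss sequence throughout and treat it as deterministic. Let $\F_j=\sigma(g_1,\dots,g_j)$, with $\F_0$ trivial.

Regret is measured against a minimizer $x^\star$ of $\sum_{t\le T}f_t$ over $\X^\circ$. We set $\Violation_i(T)=\sum_{t\le T}g_t^i(x_t)$. Our main measure is the \emph{per-round violation} $v(x_t)$, where
\[
v(x)=\max_{i\in[m]}\,[\bar g^i(x)]_+ .
\]
When each $x_t$ is $\F_{t-1}$-measurable, it controls the cumulative violation:
\begin{equation}\label{eq:dominate}
\E[\Violation_i(T)]=\sum_{t=1}^T\E[\bar g^i(x_t)]\le\sum_{t=1}^T\E[v(x_t)].
\end{equation}

Finally, $\mu\ge0$ is a known constant such that
\begin{equation}\label{eq:sc}
f_t(y)\ge f_t(x)+\ip{\nabla f_t(x)}{y-x}+\tfrac\mu2\|y-x\|^2\qquad\text{for all }t\text{ and all }x,y\in\X .
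\end{equation}
For general convex losses, $\mu=0$. If $\mu>0$, adding \eqref{eq:sc} to its copy with $x$ and $y$ exchanged gives
\begin{equation}\label{eq:diam}
\|x-y\|\le 2L/\mu\qquad\text{for all }x,y\in\X .
\end{equation}

\section{Replay Algorithm for COCO}\label{sec:alg}

In round $t$, Algorithm~\ref{alg} holds $t$ points $u_{t,1},\dots,u_{t,t}$, which we call \emph{anchors}. It makes one primal-dual pass over the stored samples, starting from scratch. At step $j$ of the pass, the iterate $z_{t,j}$ is pulled toward the $j$th anchor and pushed by the $j$th sample. The action is a weighted average of the iterates. Once $f_t$ is revealed, each anchor takes one subgradient step.

\begin{algorithm}[ht]
\caption{COCO with replayed constraints}\label{alg}
\textbf{Input:} $D,L,G,\mu$; confidence parameter $\delta\in(0,1)$; any point $x_0\in\X$.
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Set $u_{t,t}=x_{t-1}$, $z_{t,1}=x_0$, and $\lambda^i_{t,1}=\gamma_t\rho_t/m$ for $i\in[m]$
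\For{$j=1,\dots,t$}
\State $h_{t,j}=L(z_{t,j}-u_{t,j})/\|z_{t,j}-u_{t,j}\|$, or $h_{t,j}=0$ if $z_{t,j}=u_{t,j}$
\If{$j<t$}
\State $c_{t,j}=(j/t)\,g_j$, \quad $\Lambda_{t,j}=\sum_{i}\lambda^i_{t,j}$, \quad $s_{t,j}=(\sum_{k\le j}\Lambda_{t,k}^2)^{1/2}$\label{line:first}
\State $\eta_{t,j}=(a_{t,j}+2Ls_{t,j}/D)^{-1}$, \quad $r_{t,j}=3\kappa_t\Lambda_{t,j}/s_{t,j}$
\State $z_{t,j+1}=\proj_\X\bigl(z_{t,j}-\eta_{t,j}\bigl(w_{t,j}h_{t,j}+\sum_i\lambda_{t,j}^i\nabla c_{t,j}^i(z_{t,j})\bigr)\bigr)$
\State $\lambda^i_{t,j+1}=\lambda^i_{t,j}\bigl(1+\gamma_t(c_{t,j}^i(z_{t,j})-r_{t,j})\bigr)$ for $i\in[m]$\label{line:last}
\EndIf
\EndFor
\State Play $x_t=\sum_{j=1}^t w_{t,j}z_{t,j}$, observe $f_t,g_t$, and store $g_t$
\State For $j\in[t]$, set $q_{t,j}=w_{t,j}(\nabla f_t(z_{t,j})-h_{t,j})$ and $u_{t+1,j}=\proj_\X(u_{t,j}-\beta_jq_{t,j})$
\EndFor
\end{algorithmic}
\end{algorithm}

No parameter depends on the horizon. We always take
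\[
w_{t,j}=\frac{2j}{t(t+1)},\qquad
\ell_t=\log\frac{10\,m\,t^3}{\delta},\qquad
\gamma_t=\frac{\min\{1,\sqrt{\ell_t/t}\}}{8\kappa_t}.
\]
Note that $\ell_t>1$, $\sum_jw_{t,j}=1$ and $\sum_j w_{t,j}^2\le\max_jw_{t,j}\le2/t$. The other parameters depend on the setting.
\begin{itemize}
\item The scale $\kappa_t$ depends on the type of regret guarantee:
\begin{align}
\kappa_t&=DL+G &&\text{(in expectation)},\label{eq:kexp}\\
\kappa_t&=DL+G\sqrt{\ell_t} &&\text{(with high probability)}.\label{eq:khp}
\end{align}
\item The step sizes depend on the curvature of the losses:
\begin{align}
\rho_t&=\frac{2DL}{\sqrt t}, & a_{t,j}&=\frac{2L}{D\sqrt t}, & \beta_j&=\frac{D\sqrt j}{2L} &&\text{if }\mu=0,\label{eq:cvx}\\
\rho_t&=\frac{8L^2}{\mu t}, & a_{t,j}&=\frac\mu2\sum_{k\le j}w_{t,k}, & \beta_j&=\frac2\mu &&\text{if }\mu>0.\label{eq:strcvx}
\end{align}
\end{itemize}
The violation bounds are stated in terms of
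\[
\varepsilon_t=54\,\kappa_t\sqrt{\ell_t/t}.
\]

\section{The Role of the Anchors}\label{sec:role}

This section is informal, and the proofs do not rely on it.

\subsection{Key Mechanism}

Arrange the points $z_{t,j}$ in a triangular array, with one row per round and one column per sample. Information moves down a column through the anchor, and to the right along a row through the pass. It never moves to the left. In particular, the loss is differentiated at $z_{t,j}$ and never at $x_t$, which depends on all past samples. Hence the whole of column $j$ is a function of $g_1,\dots,g_{j-1}$ and the losses, however often $g_j$ has been used.

Each row is therefore a valid instance of COCO with $t$ fresh samples, and its cumulative violation is about $\sqrt{t\log t}$. By convexity, the average of the row violates the constraint by about $\sqrt{\log t/t}$.

The row has to be computed before $f_t$ is known, so it minimizes the distances to the anchors instead. Since $h_{t,j}$ has norm $L$ and points from $u_{t,j}$ to $z_{t,j}$,
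\[
\ip{\nabla f_t(z_{t,j})}{z_{t,j}-x^\star}\le
\underbrace{\ip{h_{t,j}}{z_{t,j}-x^\star}}_{\text{(I)}}+
\underbrace{\ip{\nabla f_t(z_{t,j})-h_{t,j}}{u_{t,j}-x^\star}}_{\text{(II)}} .
\]
The weighted sum of (I) along row $t$ is the regret of the pass, which is $O(t^{-1/2})$. The weighted sum of (II) down column $j$ is the regret of the $j$th anchor, which faces no stochastic constraint. Each part contributes $O(\sqrt T)$ in total.

\subsection{Comparison with the Existing Updates}

In~\cite{YLL,Agg}, a single iterate must both follow the losses and learn the constraint. Suppose the losses start to favor a region that has not been visited. Then $O(\sqrt T)$ regret forces the iterate into that region within $O(\sqrt T)$ rounds, and the samples seen there in that time determine $\bar g$ only to accuracy about $T^{-1/4}$. This is the construction behind Theorem~\ref{thm:lb2}. In Algorithm~\ref{alg}, every stored sample is consulted about the new region at once.

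\section{Main Results}\label{sec:results}

Assumptions~\ref{as:bounds} and~\ref{as:iid} are in force throughout.

\subsection{Convex Losses}

\begin{theorem}\label{thm:exp}
Run Algorithm~\ref{alg} on convex losses with \eqref{eq:kexp} and \eqref{eq:cvx}. Then for all $T,t\ge1$,
\[
\E[\Regret(T)]\le14DL\sqrt T,\qquad
\E[v(x_t)]\le55(DL+G)\sqrt{\frac{\log(10mt^3/\delta)}{t}} .
\]
Moreover, with probability at least $1-\delta$, we have $v(x_t)\le\varepsilon_t$ for all $t\ge1$ simultaneously.
\end{theorem}

By \eqref{eq:dominate}, for every $i$,
\[
\E[\Violation_i(T)]\le\E\sum_{t=1}^Tv(x_t)\le110(DL+G)\sqrt{T\ell_T}.
\]
With $m=1$ and $\delta=1/2$, this already sharpens Theorem~1 of~\cite{YLL}. It also attains the order of~\cite{Agg} for a sum of positive parts, which dominates the signed sum of $\bar g(x_t)$ over any interval. The next theorem bounds the realized regret.

\begin{theorem}\label{thm:hp}
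Run Algorithm~\ref{alg} on convex losses with \eqref{eq:khp} and \eqref{eq:cvx}. For each $T\ge1$, with probability at least $1-\delta$,
\[
\Regret(T)\le14DL\sqrt T,\qquad v(x_t)\le\varepsilon_t\ \text{ for all }t\ge1,\qquad
\max_i\Violation_i(T)\le110\kappa_T\sqrt{T\ell_T}.
\]
Here $\varepsilon_t\le54(DL+G)\ell_t/\sqrt t$.
\end{theorem}

\subsection{Extension to Strongly Convex Losses}

\begin{theorem}\label{thm:sc}
Let $\mu>0$, and use \eqref{eq:strcvx} in place of \eqref{eq:cvx}. Then Theorems~\ref{thm:exp} and~\ref{thm:hp} hold with the regret bound $14DL\sqrt T$ replaced by $25L^2(1+\log T)/\mu$.
\end{theorem}

\subsection{Dynamic Regret and Exact Feasibility}\label{sec:ext}

The violation analysis does not depend on the rule by which an anchor learns from its own column. Changing that rule gives the following result.

\begin{theorem}\label{thm:dyn}
For convex losses, there is an anytime variant of Algorithm~\ref{alg} that satisfies the violation bounds of Theorem~\ref{thm:exp} and has the following property. For all $T$ and all $y_1,\dots,y_T\in\X^\circ$ chosen independently of the constraint samples,
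\[
\E\sum_{t=1}^T\bigl(f_t(x_t)-f_t(y_t)\bigr)\le CL\sqrt{TD(D+P)},\qquad P=\sum_{t=2}^T\|y_t-y_{t-1}\|,
\]
where the expectation is over the samples and $C$ is an absolute constant. The algorithm is not given $P$.
\end{theorem}

This order is optimal even without constraints~\cite[Theorem~2]{ZLZ}. Next, tightening the constraints as in~\cite{MJY} turns a per-round bound into exact feasibility.

\begin{theorem}\label{thm:slater}
Suppose some $\hat x\in\X$ satisfies $\bar g^i(\hat x)\le-\sigma<0$ for all $i$, where $\hat x$ and $\sigma$ are unknown. Run Algorithm~\ref{alg} with \eqref{eq:cvx} and $\kappa_t=DL+2G$, and in round $t$ add $\min\{\varepsilon_t,G\}$ to every component of every replayed $g_j$. Then, with probability at least $1-\delta$, we have $x_t\in\X^\circ$ for all $t$ such that $\varepsilon_t\le\sigma$. Moreover,
\[
\E[\Regret(T)]\le14DL\sqrt T+\frac{108\,DL(DL+2G)}{\sigma}\sqrt{T\ell_T}.
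\]
\end{theorem}

\subsection{Lower Bounds}

In both lower bounds $m=1$, and the algorithm may be randomized and may know $T$.

\begin{theorem}\label{thm:lb1}
Let $1\le R\le T/64$. Suppose an algorithm has $\E[\Regret(T)]\le R$ on all instances with $\X=[0,1]$, $L=2$ and $G=\mu=1$. Then on one of these instances, some round $t\in(T/2,T]$ has
\[
\E[v(x_t)]\ge\frac18\sqrt{\frac{\log(T/(4R))}{T}} .
\]
\end{theorem}

Thus the per-round rate of Theorem~\ref{thm:exp} is optimal in $t$, even if regret $T^{0.99}$ is allowed and the losses are strongly convex.

Call an algorithm \emph{local} if it uses $g_t$ only through $g_t(x_t)$ and $\nabla g_t(x_t)$. The algorithms of~\cite{YLL,Agg} are local.

\begin{theorem}\label{thm:lb2}
Let $1\le R\le T/64$, and let $\X$ be the unit ball in dimension $d=\lceil8\log(8T)\rceil$. Suppose a local algorithm has $\E[\Regret(T)]\le R$ on all instances on $\X$ with convex losses, $L=2$ and $G=3$. Then on one of these instances, some round $t\in(T/2,T]$ has
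\[
\E[v(x_t)]\ge\frac{1}{48\pi\sqrt{R(d+1)}} .
\]
For $R=O(\sqrt T)$, this is $\Omega(T^{-1/4}/\sqrt{\log T})$.
\end{theorem}

\subsection{Overview of Proofs}

We first verify that column $j$ depends only on the first $j-1$ samples (Lemma~\ref{lem:meas}). We then prove one inequality that controls both the regret of a pass and the size of its multipliers (Lemmas~\ref{lem:primal} and~\ref{lem:key}). Small multipliers imply that the averaged point is nearly feasible (Lemma~\ref{lem:feas}). Finally, we split the regret between the passes and the anchors (Lemmas~\ref{lem:split} and~\ref{lem:anchor}). The high-probability bound needs one more concentration step. For strongly convex losses, half of the curvature in each round goes to the pass, and the other half pays for the new anchor.

\section{Analysis under Stochastic Constraints: Expected Bounds}\label{sec:exp}

The lemmas of this section hold for both choices of $\kappa_t$, and for both \eqref{eq:cvx} and \eqref{eq:strcvx}. For the analysis only, we also execute lines~\ref{line:first}--\ref{line:last} for $j=t$. This defines $c_{t,t}$, $s_{t,t}$, $z_{t,t+1}$, $\lambda_{t,t+1}$ and $\Lambda_{t,t+1}=\sum_i\lambda^i_{t,t+1}$, and it changes no action.

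As long as the multipliers are positive, $0<r_{t,j}\le3\kappa_t$. Therefore
\begin{equation}\label{eq:half}
|c^i_{t,j}(z_{t,j})-r_{t,j}|\le4\kappa_t\le\frac1{2\gamma_t},
\end{equation}
and each multiplier changes by a factor in $[1/2,3/2]$ per step. By induction, all multipliers are positive and deterministically bounded, so the expectations below exist.

\begin{lemma}\label{lem:meas}
For all $1\le j\le t$, the vectors $u_{t,j}$, $z_{t,j}$ and $\lambda_{t,j}$ are $\F_{j-1}$-measurable. In particular, $x_t$ is $\F_{t-1}$-measurable.
\end{lemma}
\begin{proof}
Assume the claim for all rounds before $t$. The anchor $u_{t,t}=x_{t-1}$ is $\F_{t-1}$-measurable. For $j<t$, the anchor $u_{t,j}$ is a function of the deterministic losses and of the pairs $(u_{\tau,j},z_{\tau,j})$ with $j\le\tau<t$, so it is $\F_{j-1}$-measurable.

Now induct on $j$ within round $t$. The pair $(z_{t,1},\lambda_{t,1})$ is deterministic. The pair $(z_{t,j+1},\lambda_{t,j+1})$ is a function of $z_{t,j}$, $u_{t,j}$, $\lambda_{t,1},\dots,\lambda_{t,j}$ and $g_j$, so it is $\F_j$-measurable.
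\end{proof}

For $x\in\X$, define
\begin{gather*}
A_t(x)=\sum_{j=1}^tw_{t,j}\Bigl(\ip{h_{t,j}}{z_{t,j}-x}-\frac\mu4\|z_{t,j}-x\|^2\Bigr),\qquad
M_t(x)=\sum_{j=1}^t\ip{\lambda_{t,j}}{c_{t,j}(x)},\\
Y_t=\frac{\Lambda_{t,t+1}+\gamma_t\kappa_ts_{t,t}}{\Lambda_{t,1}}>0 .
\end{gather*}
Here $A_t(x)$ is the regret of the pass, and $Y_t$ measures the growth of its multipliers. In proofs about a single round $t$, we drop the round index and write $z_j$, $s_j$, $\gamma$, $\ell$, and so on.

\begin{lemma}\label{lem:primal}
For all $t\ge1$ and $x\in\X$,
\[
A_t(x)+\sum_{j=1}^t\ip{\lambda_{t,j}}{c_{t,j}(z_{t,j})}\le M_t(x)+\rho_t+2DLs_{t,t}.
\]
\end{lemma}
\begin{proof}
Let $d_j=w_jh_j+\sum_i\lambda_j^i\nabla c_j^i(z_j)$, so that $\|d_j\|^2\le2L^2(w_j^2+\Lambda_j^2)$. Since the projection is nonexpansive,
\[
\ip{d_j}{z_j-x}\le\frac{\|z_j-x\|^2-\|z_{j+1}-x\|^2}{2\eta_j}+\eta_jL^2(w_j^2+\Lambda_j^2).
\]
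Put $a_0=s_0=0$. We sum by parts, using $\|z_j-x\|\le D$ and the monotonicity of $s_j$. We also use $\eta_j\le1/a_j$ and $\eta_j\le D/(2Ls_j)$. This gives
\[
\sum_{j=1}^t\ip{d_j}{z_j-x}\le
\underbrace{\sum_{j=1}^t\frac{a_j-a_{j-1}}2\|z_j-x\|^2+L^2\sum_{j=1}^t\frac{w_j^2}{a_j}}_{\text{(I)}}
+\underbrace{DLs_t+\frac{DL}2\sum_{j=1}^t\frac{\Lambda_j^2}{s_j}}_{\text{(II)}} .
\]
Because $\Lambda_j^2/s_j=(s_j^2-s_{j-1}^2)/s_j\le2(s_j-s_{j-1})$, we have $\text{(II)}\le2DLs_t$.

Under \eqref{eq:cvx}, $a_j=a_1$ for all $j\ge1$, so $\text{(I)}\le a_1D^2/2+2L^2/(ta_1)=\rho$. Under \eqref{eq:strcvx}, we have $a_j-a_{j-1}=\mu w_j/2$ and
\[
\frac{w_j^2}{a_j}=\frac{8j}{\mu(j+1)\,t(t+1)}\le\frac8{\mu t^2}.
\]
In both cases, $\text{(I)}\le\rho+\frac\mu4\sum_jw_j\|z_j-x\|^2$. Finally, convexity of $c_j^i$ and positivity of $\lambda_j^i$ give
\[
\ip{d_j}{z_j-x}\ge w_j\ip{h_j}{z_j-x}+\ip{\lambda_j}{c_j(z_j)-c_j(x)} .
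\]
Combining these bounds proves the lemma.
\end{proof}

As in~\cite{YLL}, the dual regularizer $r_{t,j}$ absorbs the term $2DLs_{t,t}$.

\begin{lemma}\label{lem:key}
For all $t\ge1$ and $x\in\X$,
\begin{equation}\label{eq:key}
A_t(x)+\rho_tY_t\le2\rho_t+M_t(x)-2(\kappa_t-DL)s_{t,t}.
\end{equation}
Consequently, $\E[A_t(x)]\le2\rho_t$ for every fixed $x\in\X^\circ$, and $\E[Y_t]\le3t$.
\end{lemma}
\begin{proof}
Summing the dual update over $i$ gives
\[
\ip{\lambda_j}{c_j(z_j)}=\frac{\Lambda_{j+1}-\Lambda_j}{\gamma}+3\kappa\frac{\Lambda_j^2}{s_j}.
\]
We have $\Lambda_1=\gamma\rho$ and $\sum_j\Lambda_j^2/s_j\ge\sum_j\Lambda_j^2/s_t=s_t$. Hence
\[
\sum_{j=1}^t\ip{\lambda_j}{c_j(z_j)}\ge\frac{\Lambda_{t+1}}\gamma-\rho+3\kappa s_t=\rho Y_t-\rho+2\kappa s_t .
\]
Inserting this into Lemma~\ref{lem:primal} gives \eqref{eq:key}.

Fix $x\in\X^\circ$. By Lemma~\ref{lem:meas},
\begin{equation}\label{eq:drift}
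\E\bigl[\ip{\lambda_j}{c_j(x)}\mid\F_{j-1}\bigr]=\frac jt\sum_{i}\lambda_j^i\,\bar g^i(x)\le0 .
\end{equation}
Since $\kappa\ge DL$, we obtain $\E[A_t(x)]+\rho\,\E[Y_t]\le2\rho$. As $Y_t>0$, this bounds $\E[A_t(x)]$. If $\mu=0$, then $A_t(x)\ge-DL$. If $\mu>0$, then $A_t(x)\ge-3L^2/\mu$ by \eqref{eq:diam}. In both cases $A_t(x)\ge-t\rho$, so $\E[Y_t]\le t+2\le3t$.
\end{proof}

The next lemma turns the bound on the multipliers into near-feasibility of the played action.

\begin{lemma}\label{lem:feas}
For all $t\ge1$, we have $\Prob(v(x_t)>\varepsilon_t)\le0.4\,\delta/t^2$.
\end{lemma}
\begin{proof}
If $\ell\ge t$, then $\varepsilon_t\ge G$ and there is nothing to prove. So assume $\ell<t$, in which case $\gamma=\sqrt{\ell/t}/(8\kappa)$. Consider the event that $Y_t\le e^\ell$ and
\begin{equation}\label{eq:azuma}
\sum_{j=1}^t\Bigl(\frac jt\,\bar g^i(z_j)-c_j^i(z_j)\Bigr)\le G\sqrt{2t\ell}\qquad\text{for all }i\in[m].
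\end{equation}
By Lemma~\ref{lem:meas}, given $\F_{j-1}$ the $j$th summand has mean zero and lies in an interval of length $2G$. We apply Lemma~\ref{lem:conc} to \eqref{eq:azuma}, and Markov's inequality with Lemma~\ref{lem:key} to $Y_t$. The event fails with probability at most
\[
(m+3t)e^{-\ell}\le4mt\,e^{-\ell}=0.4\,\delta/t^2 .
\]

We now work on this event. Since $m\le e^\ell$ and $1/(\gamma\kappa)\le8\sqrt t\le e^\ell$, the bound on $Y_t$ gives
\[
\lambda_{t+1}^i/\lambda_1^i\le e^{2\ell}\qquad\text{and}\qquad s_t/s_1\le e^{2\ell}.
\]
For $j\ge2$ we have $\Lambda_j^2/s_j^2=1-s_{j-1}^2/s_j^2\le2\log(s_j/s_{j-1})$. Hence $\sum_j\Lambda_j^2/s_j^2\le1+4\ell\le5\ell$, and the Cauchy--Schwarz inequality yields
\[
\sum_{j=1}^tr_j\le3\kappa\sqrt{5t\ell}\le7\kappa\sqrt{t\ell}.
\]
Next, $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. By \eqref{eq:half} and the dual update,
\[
2\ell\ge\log\frac{\lambda^i_{t+1}}{\lambda^i_1}\ge\gamma\sum_{j=1}^t\bigl(c_j^i(z_j)-r_j\bigr)-16\gamma^2\kappa^2t .
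\]
Therefore
\[
\sum_{j=1}^tc_j^i(z_j)\le\frac{2\ell}\gamma+16\gamma\kappa^2t+\sum_{j=1}^tr_j\le(16+2+7)\,\kappa\sqrt{t\ell}.
\]
Finally, $w_j=\frac2{t+1}\cdot\frac jt$ and $G\sqrt2\le2\kappa$. Convexity of $\bar g^i$ and \eqref{eq:azuma} give, for every $i$,
\[
\bar g^i(x_t)\le\frac2{t+1}\sum_{j=1}^t\frac jt\,\bar g^i(z_j)\le\frac{2}{t+1}\cdot27\kappa\sqrt{t\ell}\le\varepsilon_t .\qedhere
\]
\end{proof}

We now turn to the regret. The following lemma is the precise form of the decomposition in Section~\ref{sec:role}.

\begin{lemma}\label{lem:split}
For all $t\ge1$ and $x\in\X$,
\[
f_t(x_t)-f_t(x)\le A_t(x)+\sum_{j=1}^t\ip{q_{t,j}}{u_{t,j}-x}-\frac\mu4\|x_t-x\|^2 .
\]
\end{lemma}
\begin{proof}
Let $p_j=\nabla f_t(z_j)$. By Jensen's inequality and \eqref{eq:sc},
\[
f_t(x_t)-f_t(x)\le\sum_{j=1}^tw_j\bigl(f_t(z_j)-f_t(x)\bigr)\le\sum_{j=1}^tw_j\Bigl(\ip{p_j}{z_j-x}-\frac\mu2\|z_j-x\|^2\Bigr).
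\]
Write
\[
\ip{p_j}{z_j-x}=\ip{h_j}{z_j-x}+\ip{p_j-h_j}{u_j-x}+\ip{p_j-h_j}{z_j-u_j}.
\]
The last term is nonpositive, because $\ip{h_j}{z_j-u_j}=L\|z_j-u_j\|$ and $\|p_j\|\le L$. Half of the quadratic term belongs to $A_t(x)$. For the other half, use $\sum_jw_j\|z_j-x\|^2\ge\|x_t-x\|^2$.
\end{proof}

\begin{lemma}\label{lem:anchor}
For all $T\ge1$, on every sample path, $\Regret(T)\le\sum_{t=1}^TA_t(x^\star)+B_T$, where
\[
B_T=\sum_{t=1}^T\Bigl(\frac{\|x_{t-1}-x^\star\|^2}{2\beta_t}-\frac\mu4\|x_t-x^\star\|^2+\frac{4L^2\beta_t}{t}\Bigr).
\]
\end{lemma}
\begin{proof}
Anchor $j$ starts at $x_{j-1}$ and uses the constant step size $\beta_j$. Nonexpansiveness of the projection and telescoping give
\[
\sum_{t=j}^T\ip{q_{t,j}}{u_{t,j}-x^\star}\le\frac{\|x_{j-1}-x^\star\|^2}{2\beta_j}+\frac{\beta_j}2\sum_{t=j}^T\|q_{t,j}\|^2 .
\]
Sum over $j\le T$. We have $\beta_j\le\beta_t$ for $j\le t$, and $\sum_{j\le t}\|q_{t,j}\|^2\le4L^2\sum_{j\le t}w_{t,j}^2\le8L^2/t$. The claim follows from Lemma~\ref{lem:split}.
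\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
\begin{proof}
Under \eqref{eq:cvx}, the inequality $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ gives
\begin{equation}\label{eq:total}
B_T+\sum_{t=1}^T2\rho_t\le\sum_{t=1}^T\frac{DL+2DL+4DL}{\sqrt t}\le14DL\sqrt T .
\end{equation}
The comparator $x^\star$ is a deterministic point of $\X^\circ$, so Lemmas~\ref{lem:key} and~\ref{lem:anchor} yield the regret bound. Since $v\le G$, Lemma~\ref{lem:feas} gives
\[
\E[v(x_t)]\le\varepsilon_t+G/t^2\le55\kappa_t\sqrt{\ell_t/t}.
\]
The last claim follows from Lemma~\ref{lem:feas} and a union bound, because $\sum_{t\ge1}0.4/t^2<1$.
\end{proof}

\section{Analysis under Stochastic Constraints: High-Probability Bounds}\label{sec:hp}

Under \eqref{eq:khp}, the last term of \eqref{eq:key} equals $-2G\sqrt{\ell_t}\,s_{t,t}$. We show by a peeling argument, as in~\cite{YLL}, that it outweighs $M_t(x)$ with high probability.

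\begin{lemma}\label{lem:peel}
For all $t\ge1$ and every fixed $x\in\X^\circ$,
\[
\Prob\bigl(M_t(x)>2G\sqrt{\ell_t}\,s_{t,t}\bigr)\le0.1\,\delta/t^2 .
\]
\end{lemma}
\begin{proof}
The $j$th summand of $M_t(x)$ lies in $[-G\Lambda_j,G\Lambda_j]$ and satisfies \eqref{eq:drift}. For $k=0,\dots,t-1$, let $\tau_k=2^k\Lambda_1$, which is deterministic. Apply Lemma~\ref{lem:conc} with $\theta=\sqrt\ell/(G\tau_k)$ for each $k$. Outside an event of probability at most $te^{-\ell}\le0.1\,\delta/t^2$,
\[
M_t(x)\le G\sqrt\ell\,\Bigl(\frac{s_t^2}{2\tau_k}+\tau_k\Bigr)\qquad\text{for all }k=0,\dots,t-1 .
\]
By \eqref{eq:half}, $\Lambda_j\le2^{j-1}\Lambda_1$, and so $\Lambda_1\le s_t\le\sum_j\Lambda_j<2^t\Lambda_1$. Hence some $k$ satisfies $\tau_k\le s_t<2\tau_k$. For this $k$, the bracket is at most $2s_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hp}}
\begin{proof}
Apply Lemma~\ref{lem:feas} and Lemma~\ref{lem:peel}, with $x=x^\star$, to every $t\ge1$. In addition, by Lemma~\ref{lem:conc}, outside an event of probability at most $me^{-\ell_T}\le0.1\,\delta$,
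\begin{equation}\label{eq:realized}
\sum_{t=1}^T\bigl(g_t^i(x_t)-\bar g^i(x_t)\bigr)\le G\sqrt{2T\ell_T}\qquad\text{for all }i\in[m].
\end{equation}
The total failure probability is at most $(0.5\cdot\pi^2/6+0.1)\,\delta<\delta$.

Suppose no failure occurs. Then $v(x_t)\le\varepsilon_t$ for all $t$. By \eqref{eq:key}, $A_t(x^\star)\le2\rho_t$ for all $t$, so Lemma~\ref{lem:anchor} and \eqref{eq:total} bound the regret. Finally, \eqref{eq:realized} gives
\[
\Violation_i(T)\le\sum_{t=1}^T\varepsilon_t+G\sqrt{2T\ell_T}\le110\kappa_T\sqrt{T\ell_T}.\qedhere
\]
\end{proof}

\section{Analysis under Strongly Convex Losses}\label{sec:sc}

The two preceding proofs use \eqref{eq:cvx} only through \eqref{eq:total}, so it suffices to replace that inequality. Here it matters that each new anchor starts at the previous action.

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Under \eqref{eq:strcvx} we have $1/(2\beta_t)=\mu/4$, so the quadratic terms of $B_T$ telescope. By \eqref{eq:diam}, their sum is at most $\frac\mu4\|x_0-x^\star\|^2\le L^2/\mu$. Therefore
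\[
B_T+\sum_{t=1}^T2\rho_t\le\frac{L^2}\mu+\sum_{t=1}^T\frac{8L^2+16L^2}{\mu t}\le\frac{25L^2(1+\log T)}\mu .
\]
Using this in place of \eqref{eq:total} proves the theorem.
\end{proof}

\section{Conclusion}

Under stochastic constraints, optimal regret against arbitrary losses is compatible with the optimal violation $\sqrt{\log t/t}$ in every round, in any dimension and without Slater's condition. The proof rests on letting information pass from earlier samples to later ones and never back. Three questions remain. The first is whether the same guarantee is possible with $o(t)$ evaluations in round $t$. The second is whether the extra factor $\sqrt{\ell_t}$ in Theorem~\ref{thm:hp} is needed. The third is what per-round rate is attainable when the losses may depend on past constraint samples, in which case Lemma~\ref{lem:meas} fails.

\appendix

\section{Deferred Proofs of Section~\ref{sec:ext}}

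\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Use \eqref{eq:kexp} and \eqref{eq:cvx}, and change only how the anchors are produced. Let $I_k=\{2^k,\dots,2^{k+1}-1\}$. For each $k\ge0$ and each $j<2^{k+1}$, run a fresh copy of the algorithm of Lemma~\ref{lem:ader} with $N=2^k$ and $H=4L/2^k$. In the rounds $t\in I_k$ with $t\ge j$, this copy outputs $u_{t,j}$ and receives $q_{t,j}$. This is valid because $\|q_{t,j}\|\le2Lw_{t,j}\le4L/2^k$.

Each $u_{t,j}$ is a deterministic function of the vectors $q_{\tau,j}$ with $\tau<t$, so the proof of Lemma~\ref{lem:meas} still applies. Lemmas~\ref{lem:primal}--\ref{lem:split} use no other property of the anchors. The violation bounds are therefore unchanged. Applying Lemmas~\ref{lem:key} and~\ref{lem:split} with $x=y_t$ in round $t$ gives
\[
\E\sum_{t=1}^T\bigl(f_t(x_t)-f_t(y_t)\bigr)\le8DL\sqrt T+\E\sum_{t=1}^T\sum_{j=1}^t\ip{q_{t,j}}{u_{t,j}-y_t}.
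\]
A copy that is active for fewer than $N$ rounds can be padded with zero losses and a repeated comparator. By Lemma~\ref{lem:ader}, the double sum is at most
\[
\sum_{k:\,2^k\le T}2^{k+1}\cdot C_0\frac{4L}{2^k}\sqrt{2^kD(D+P)}\le28\,C_0L\sqrt{TD(D+P)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slater}]
The shifts are deterministic, so Lemma~\ref{lem:meas} holds. Lemmas~\ref{lem:split} and~\ref{lem:anchor} do not involve the constraints. For round $t$, Lemmas~\ref{lem:primal}--\ref{lem:feas} concern only the functions replayed in that round, which are bounded by $2G$. They apply whenever the shifted mean constraints of that round have a feasible point.

Suppose $\varepsilon_t\le\sigma$. Since $\sigma\le G$, the shift equals $\varepsilon_t$. By convexity, the point
\[
y_t=(1-\varepsilon_t/\sigma)\,x^\star+(\varepsilon_t/\sigma)\,\hat x
\]
satisfies $\bar g^i(y_t)+\varepsilon_t\le0$ for all $i$. By Lemma~\ref{lem:feas}, we have $\bar g^i(x_t)+\varepsilon_t\le\varepsilon_t$ for all $i$, except with probability $0.4\,\delta/t^2$. A union bound proves the first claim.

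In these rounds, Lemma~\ref{lem:key} gives
\[
\E[A_t(x^\star)]\le\E[A_t(y_t)]+L\|y_t-x^\star\|\le2\rho_t+DL\varepsilon_t/\sigma .
\]
In the other rounds, $A_t(x^\star)\le DL\le DL\varepsilon_t/\sigma$. The regret bound follows from Lemma~\ref{lem:anchor}, \eqref{eq:total}, and $\sum_{t\le T}\varepsilon_t\le108(DL+2G)\sqrt{T\ell_T}$.
\end{proof}

\section{Analysis of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lb1}}

This is a two-point testing argument. Aggarwal~\cite{Agg} uses one of the same kind for cumulative violation under Gaussian noise. We need a version with bounded constraints.

\begin{proof}
Let $f_t(x)=(2-x)^2/2$ and $g_t(x)=\xi_tx$, where under $\Prob_\theta$ the $\xi_t$ are i.i.d.\ signs with mean $\theta$. Let $I$ be the set of rounds in $(T/2,T]$, and let $\mathcal E$ be the event $\sum_{t\in I}x_t\le|I|/2$.

Under $\Prob_0$, every point is feasible and $x^\star=1$. Since $f_t(x)-f_t(1)\ge1-x$ on $[0,1]$, the regret is always nonnegative, and it is at least $T/4$ on $\mathcal E$. Hence $\Prob_0(\mathcal E)\le e^{-b}$, where $b=\log(T/(4R))\ge4\log2$.

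Take $\theta=\sqrt{b/(4T)}<1$. The Kullback--Leibler divergence of $\Prob_\theta$ from $\Prob_0$ over $T$ rounds is at most $T\theta^2=b/4$. The data-processing inequality gives
\[
\Prob_\theta(\mathcal E)\,b\le b/4+\log2\le b/2 .
\]
Under $\Prob_\theta$ we have $v(x)=\theta x$, so $\E_\theta\sum_{t\in I}v(x_t)\ge\theta|I|/4$. Some $t\in I$ therefore has $\E_\theta[v(x_t)]\ge\theta/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb2}}
\begin{proof}
Let $N=\lceil8R\rceil$, so that $N\le9R<T/2$, and let $\theta=1/(4\pi\sqrt{N(d+1)})$. Draw a unit vector $\nu$ uniformly from $\{\pm1/\sqrt d\}^d$ before play begins. Let $K=\{x\in\X:\ip\nu x>1/2\}$. Set $f_t=0$ for $t\le T-N$, and $f_t(x)=-\ip\nu x$ in the last $N$ rounds.

Let $\zeta_t$ and the coordinates of $\xi_t\in\mathbb R^d$ be i.i.d.\ with density $p(y)=\cos^2(\pi y/2)$ on $[-1,1]$. For $\alpha\in\{0,\theta\}$, consider
\[
g_t(x)=\zeta_t+\frac{\ip{\xi_t}x}{\sqrt d}+\alpha\bigl[\ip\nu x-\tfrac12\bigr]_+,\qquad
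\nabla g_t(x)=\frac{\xi_t}{\sqrt d}+\alpha\nu\,\mathbf 1\{x\in K\}.
\]
For each fixed $\nu$ and $\alpha$, this is a valid instance with $L=2$, $G=3$ and $v(x)=\alpha[\ip\nu x-\frac12]_+$. Given $x_t$, the local feedback is equivalent to
\[
\bigl(\sqrt d\,\nabla g_t(x_t),\ g_t(x_t)-\ip{\nabla g_t(x_t)}{x_t}\bigr)
=(\xi_t,\zeta_t)+\mathbf 1\{x_t\in K\}\,\alpha\bigl(\sqrt d\,\nu,-\tfrac12\bigr).
\]

We compare three laws of $(\nu,x_1,\dots,x_T)$. The law $\Prob_0$ uses $\alpha=0$ throughout, and $\Prob_2$ uses $\alpha=\theta$ throughout. The intermediate law $\Prob_1$ uses $\alpha=\theta$ in the last $N$ rounds and $\alpha=0$ before.

\emph{Comparing $\Prob_1$ and $\Prob_2$.} Under $\Prob_1$, the first $T-N$ actions are independent of $\nu$. By Hoeffding's inequality, one of them lies in $K$ with probability at most $Te^{-d/8}\le1/8$. If none does, the two experiments coincide when run on the same randomness. Their total variation distance is thus at most $1/8$.

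\emph{Comparing $\Prob_0$ and $\Prob_1$.} Fix $\nu$. Prepare a separate list of $N$ i.i.d.\ vectors, whose $n$th entry is the feedback in round $T-N+n$ if the action of that round lies in $K$. All other feedback is independent unshifted noise. The two experiments then differ only in the law of the list. Under $\Prob_1$, each entry is shifted by $\Delta=\theta(\sqrt d\,\nu,-\frac12)$, and $\|\Delta\|^2\le\theta^2(d+1)$.

The function $\phi=\sqrt p$, extended by zero, is absolutely continuous with $\int(\phi')^2=\pi^2/4$. Hence $\int(\phi(y)-\phi(y-a))^2\,dy\le\pi^2a^2/4$. Equivalently, the Hellinger affinity $\int\phi(y)\phi(y-a)\,dy$ is at least $1-\pi^2a^2/8$. Affinities multiply over independent coordinates, so the two laws of the list have affinity $\mathcal A\ge1-N\pi^2\|\Delta\|^2/8$. Their total variation distance is at most
\[
\sqrt{2(1-\mathcal A)}\le\frac{\pi\theta}2\sqrt{N(d+1)}=\frac18 .
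\]

\emph{Conclusion.} Let $Z=\frac1N\sum_{t>T-N}[\ip\nu{x_t}-\frac12]_+$, which lies in $[0,\frac12]$. Under $\Prob_0$, every point is feasible and $x^\star=\nu$. The regret assumption gives
\[
\E_0\sum_{t>T-N}\bigl(1-\ip\nu{x_t}\bigr)\le R\le N/8,
\]
so $\E_0Z\ge3/8$. The total variation distance between $\Prob_0$ and $\Prob_2$ is at most $1/4$, so $\E_2Z\ge3/8-1/8=1/4$. Hence, for some $\nu$ and some $t>T-N$, the instance with $\alpha=\theta$ has
\[
\E[v(x_t)]\ge\frac\theta4\ge\frac1{48\pi\sqrt{R(d+1)}} .\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}

The first lemma is the standard exponential form of the Azuma--Hoeffding inequality.

\begin{lemma}\label{lem:conc}
For $j\in[n]$, let $X_j$ be $\F_j$-measurable with $\E[X_j\mid\F_{j-1}]\le0$. Suppose that $X_j$ lies in an interval of length $2b_j$ whose endpoints are $\F_{j-1}$-measurable. Then for all constants $\theta,\ell>0$,
\[
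\Prob\Bigl(\sum_{j=1}^nX_j>\frac\theta2\sum_{j=1}^nb_j^2+\frac\ell\theta\Bigr)\le e^{-\ell}.
\]
In particular, if $b_j\le G$ for all $j$, then $\Prob(\sum_jX_j>G\sqrt{2n\ell})\le e^{-\ell}$.
\end{lemma}
\begin{proof}
By Hoeffding's lemma, $\E[\exp(\theta X_j-\theta^2b_j^2/2)\mid\F_{j-1}]\le1$. The product of these exponentials therefore has mean at most $1$, and Markov's inequality gives the first claim. For the second, take $\theta=\sqrt{2\ell/n}/G$.
\end{proof}

The second lemma is Theorem~4 of Zhang, Lu and Zhou~\cite{ZLZ}, applied to linear losses after translating $\X$ to contain the origin, with its constants merged.

\begin{lemma}\label{lem:ader}
There is an absolute constant $C_0$ with the following property. Given $N$, $H$ and $D$, a deterministic online algorithm outputs points $u_n\in\X$, each depending only on $q_1,\dots,q_{n-1}$, such that for all vectors with $\|q_n\|\le H$ and all $y_1,\dots,y_N\in\X$,
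\[
\sum_{n=1}^N\ip{q_n}{u_n-y_n}\le C_0H\sqrt{ND\Bigl(D+\sum_{n=2}^N\|y_n-y_{n-1}\|\Bigr)} .
\]
\end{lemma}

\end{document}
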